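# A Short Convergence Proof for Zeroth-Order Fine-Tuning in Adaptive Low-Rank Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

AHZO is a zeroth-order (ZO) fine-tuning method that learns a low-rank search subspace from its own past updates. Its convergence theorem bounds the average squared gradient by an optimization term, two noise terms, and a subspace misalignment term. We prove this bound from one scalar descent inequality and one Gaussian identity. By telescoping the projected gradient instead of the full gradient, we obtain coefficient one on the misalignment, so the analysis of random exploration is no longer needed in the low-rank regime. The other three terms also improve, and the finite-difference term shrinks by a factor $nr+4$. The original statement needs a mild rank restriction and three conventions to be true. We determine the exact restriction, and a single quadratic example shows that each of these qualifications is necessary.

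## 1 Introduction

Fine-tuning a large language model by backpropagation requires storing its activations. ZO methods such as MeZO [8] avoid this cost by using loss values only, but the variance of their gradient estimates grows with the number of perturbed parameters. Low-rank methods [1, 13] therefore search in a small subspace.

Fang, Jin, Chang and Gu [4] proposed AHZO, whose subspace combines $p$ directions extracted from recent updates with $r-p$ random ones. Their main result [4, Theorem 1] measures the cost of misalignment by a term $\frac53G_1G_2$. Here $G_1$ bounds the gradient energy missed by the extracted directions, and $G_2\le1$ credits the random directions. The proof uses five lemmas, more than fifty numbered displays, and separate analyses of the two kinds of directions.

Most of this work can be avoided. Our contributions are the following:

- We prove a bound with misalignment term $G_1$ that holds for every rule of choosing the subspace from the past (Theorem 1). The complete proof is Appendix A, and it uses no result of [4].
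- We recover the AHZO bound, with its original constants and step-size range, by comparing terms (Corollary 1). This covers $G_2\ge3/5$, which includes the low-rank regime, and every case in which the exploration identity used in [4] is valid.
- We show that, for a proper subspace and $G_2<3/5$, the AHZO bound is false in general (Proposition 1). Our proof thus covers all dimensions and ranks for which the theorem is true.

## 2 Related Work

**Analyses of Two-point Estimators.** The classical nonconvex guarantees of Nesterov and Spokoiny [9] and Ghadimi and Lan [5] pass through a Gaussian smoothing of the objective. One can instead expand the finite difference directly, as in Ren, Tang and Li [10], Ye [11, 12], and [4] itself. The closest precedent for our pointwise inequality (9) is [12, Lemma 1]. It expands the sample loss and treats the remainder as a scalar, in a strongly convex setting with steps normalized by the length of the direction. We claim no novelty for this device. For the constant steps of AHZO, we combine it with a standard consequence of Gaussian integration by parts (Stein's identity).

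**Optimization in Subspaces.** LOZO [1] and SubZero [13] use random low-rank subspaces. El Bakkali et al. [3, Appendix E] analyze the two-point method through its restriction to the active subspace of a ridge function. Dong et al. [2] bound the projected gradient for a fixed subspace and exact loss values, and regard the orthogonal component as a bias. We take the same view for changing subspaces and stochastic losses. He et al. [6] showed that SVD-based subspace selection can prevent a first-order method from converging. Their example is driven by gradient noise, whereas ours is noiseless. We know of no proof of the AHZO bound other than the one in [4].

## 3 Preliminaries

### 3.1 Low-rank ZO-SGD

As in [4, Theorem 1], the objective is $\mathcal F(\mathbf W)=\mathbb E_\xi[\mathcal F(\mathbf W;\xi)]$ with $\mathbf W\in\mathbb R^{m\times n}$. All norms and inner products are Frobenius. Put $d=nr$ and $g_t=\nabla\mathcal F(\mathbf W_t)$. Given $\mathbf U_t\in\mathbb R^{m\times r}$ with orthonormal columns, one step is

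$$
\mathbf Z_t=\mathbf U_t\mathbf V_t^\top,\qquad
\Phi_t=\frac{\mathcal F(\mathbf W_t+\mu\mathbf Z_t;\xi_t)-\mathcal F(\mathbf W_t-\mu\mathbf Z_t;\xi_t)}{2\mu},\qquad
\mathbf W_{t+1}=\mathbf W_t-\eta\,\Phi_t\mathbf Z_t. \tag{1}
$$

The matrix $\mathbf V_t\in\mathbb R^{n\times r}$ has i.i.d. $\mathcal N(0,1)$ entries. It and the sample $\xi_t$ are independent of each other and of the past, which includes $\mathbf W_t$ and $\mathbf U_t$.

### 3.2 The Subspaces of AHZO

The basis $\mathbf U_t=[\mathbf U_{t,\mathrm{exploit}},\mathbf U_{t,\mathrm{explore}}]$ has blocks of $p$ and $r-p$ columns, and $\mathbf U_0$ is arbitrary. After every $\nu$ steps, AHZO computes the top $q$ left singular vectors of the displacement over those steps. The first $p$ become the exploitation block. The exploration block is a Gaussian matrix, projected away from all $q$ vectors and orthonormalized. Throughout, $1\le p\le\min\{q,r,n\}$, $q<m$, and $r-p\le m-q$.

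Let $\mathcal P_t$ and $\mathcal Q_t$ be the orthogonal projectors onto the column spaces of $\mathbf U_t$ and $\mathbf U_{t,\mathrm{exploit}}$. Let $s_{t,1}\ge s_{t,2}\ge\cdots$ be the singular values of $g_t$, with left singular vectors $\mathbf A_{t,i}$. The alignment $\varepsilon_t$ is the smallest singular value of $\mathbf U_{t,\mathrm{exploit}}^\top\mathbf A_{t,1:p}$, that is, the cosine of the largest principal angle. The misalignment factors are

$$
G_1=\frac1T\sum_{t=0}^{T-1}\Big(\sum_i s_{t,i}^2-\varepsilon_t^2\sum_{i\le p}s_{t,i}^2\Big),\qquad G_2=1-\frac{r-p}{m-q}. \tag{2}
$$

## 4 Methods

### 4.1 The Limitations of the Original Argument

**The Full Gradient Enters Early.** In [4, Eq. (69)], Young's inequality is applied to the full gradient and a matrix-valued error. The descent estimate then contains the component of the gradient orthogonal to the subspace, although no step moves in that direction. After rearrangement, this component has coefficient $5/3$.

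**Exploration Needs Independence.** The factor $G_2$ comes from [4, Eq. (90)], which in expectation reads

$$
\mathbb E\|(I-\mathcal P_t)g_t\|^2=G_2\,\mathbb E\|(I-\mathcal Q_t)g_t\|^2\qquad(0\le t<T). \tag{3}
$$

This is valid if $q=p$ and the exploration block is drawn afresh at every step (Appendix B.2). It can fail within a longer period, because $g_t$ then depends on that block.

**Sampling Noise Is Treated Separately.** Expanding the population loss leaves an extra noise term. Its estimate in [4, Eq. (64)] takes $\mathbb E\|\mathbf V\|^4$ to be $d+2$, whereas the value is $d(d+2)$.

### 4.2 Descent along the Sampled Line

A step moves along $\mathbf Z_t$, so the smoothness bound sees the gradient only through the scalar $\langle g_t,\mathbf Z_t\rangle$, whose conditional variance is $\|\mathcal P_tg_t\|^2$. We apply Young's inequality to this scalar and telescope. Pythagoras' theorem then adds the orthogonal component with coefficient one. When $1\le\frac53G_2$, the exploration block can simply be discarded. Expanding the sample loss removes the separate noise term as well.

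## 5 Convergence Analysis

We work under the three assumptions of [4].

**Assumption 1. *L-Smoothness:*** *Each $\mathcal F(\cdot\,;\xi)$ is differentiable, with an $L$-Lipschitz gradient.*

**Assumption 2. *Bounded Variance:*** *For all $\mathbf W$, we have $\mathbb E_\xi\nabla\mathcal F(\mathbf W;\xi)=\nabla\mathcal F(\mathbf W)$ and $\mathbb E_\xi\|\nabla\mathcal F(\mathbf W;\xi)-\nabla\mathcal F(\mathbf W)\|^2\le\sigma^2$.*

**Assumption 3. *Bounded Initial Gap:*** *$\mathcal F(\mathbf W_0)-\inf\mathcal F\le H<\infty$.*

The next two results are proved in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\eta<\frac1{4L(d+2)}$. For any rule that selects $\mathbf U_t$ before $\mathbf V_t$ and $\xi_t$ are drawn, the iteration (1) satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{2H}{\eta T}+\frac{\sigma^2}2+\frac34L^2\mu^2d(d+2)+\mathbb E[G_1]. \tag{4}
$$

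*If (3) holds, the last term may be replaced by $G_2\,\mathbb E[G_1]$.*

**Corollary 1. *The AHZO Bound [4, Theorem 1]:*** *Under the hypotheses of Theorem 1, suppose that $G_2\ge3/5$, or that $r=m$, or that (3) holds. Then AHZO satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{8H}{3\eta T}+\sigma^2+\frac34L^2\mu^2nr(nr+2)(nr+4)+\frac53G_2\,\mathbb E[G_1]. \tag{5}
$$

**Remark 1 (Range of validity).** The statement in [4] has no condition on $G_2$, but Proposition 1(a) refutes it for every choice of dimensions and ranks with $G_2<3/5$ and $r<m$. Hence (5) holds for all objectives, initializations and periods *if and only if* $G_2\ge3/5$ or $r=m$. The restriction is harmless in practice. The displacement over a period has rank at most $r$, and for $q\le r$ it suffices that $m\ge4r$. The hyperparameter grids for AHZO in [4] have $r\le8$.

**Remark 2 (Conventions).** Three points in the statement of [4] require interpretation. Proposition 1(b)–(d) shows that the alternative readings are false.

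1. *Step size.* Our $\eta$ multiplies the estimator, as in [4, Eqs. (3) and (10)]. Algorithm 1 of [4] divides its learning rate by $r$, so that learning rate is $\bar\eta=r\eta$. In this notation, (5) has first term $8rH/(3\bar\eta T)$ and holds for $\bar\eta<r/(4L(d+2))$. This agrees with [4, Eqs. (73)–(78)]. The factor $r$ is lost in the last line of their Eq. (79). It can be dropped for $r\le2$ (Appendix B.2), but not for $r\ge3$.
2. *Expectations.* They are taken in the proof in [4] but omitted from its notation.
3. *Alignment.* We read $|\cos\Theta|$ as the smallest principal cosine, as [4, Eq. (87)] requires. The spectral norm written in the appendix version of the theorem would give the largest.

## 6 Counterexamples

Let $r<m$, and take

$$
\mathcal F(\mathbf W;\xi)=\tfrac12\big(W_{11}^2+W_{mn}^2\big),\qquad\mathbf U_0=[e_1,\dots,e_r]. \tag{6}
$$

The assumptions hold with $L=1$, $\sigma=0$ and $H=\mathcal F(\mathbf W_0)$. The following is proved in Appendix B.1 and is not needed for Theorem 1 or Corollary 1.

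**Proposition 1.** *Run AHZO on (6) with any admissible step size. Each of the following versions of (5) fails for suitable $\mathbf W_0,\nu,T$ and $\mu>0$:*

*(a) the version with any constant $c\in[0,1)$ in place of $\frac53G_2$, and hence (5) itself if $G_2<3/5$;*

*(b) the version with $\bar\eta=r\eta$ in place of $\eta$, for $r\ge3$ and $p=1$;*

*(c) the almost-sure version without expectations, for $p=1$;*

*(d) the version in which $\varepsilon_t$ is the largest principal cosine, for $p=2$.*

Part (a) also shows that the coefficient of $\mathbb E[G_1]$ in (4) is optimal. Parts (b)–(d) apply however large $m$ is.

## 7 Conclusion

The convergence bound for AHZO follows from descent along one sampled line and an orthogonal decomposition of the gradient. In the low-rank regime, the proof needs no information about the period, the SVD update or the exploration block. The subspace rule enters the bound only through the alignment that it achieves.

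## A Convergence Analysis

### A.1 Assumptions

By Assumptions 1 and 2, both $h=\mathcal F(\cdot\,;\xi)$ and $h=\mathcal F$ have $L$-Lipschitz gradients. Integrating along a segment gives the usual Taylor bound [7, Lemma 1.2.3]:

$$
|h(\mathbf W+\mathbf D)-h(\mathbf W)-\langle\nabla h(\mathbf W),\mathbf D\rangle|\le\tfrac L2\|\mathbf D\|^2. \tag{7}
$$

### A.2 Lemmas

**Lemma 1. *Gaussian Identity.*** *If $v\sim\mathcal N(0,I_d)$ and $f$ is a homogeneous polynomial of degree $k$, then $\mathbb E[\|v\|^2f(v)]=(d+k)\,\mathbb E[f(v)]$. In particular, $\mathbb E\|v\|^4=d(d+2)$.*

*Proof.* Integration by parts gives $\mathbb E[v_i^2f]=\mathbb E[f+v_i\partial_if]$. Sum over $i$ and use $\sum_iv_i\partial_if=kf$. ∎

**Lemma 2. *One-step Descent.*** *Under the hypotheses of Theorem 1, with $\mathbb E_t$ denoting expectation given the past,*

$$
\frac{\mathbb E_t\mathcal F(\mathbf W_{t+1})-\mathcal F(\mathbf W_t)}\eta\le-\frac12\|\mathcal P_tg_t\|^2+\frac{\sigma^2}4+\frac38L^2\mu^2d(d+2). \tag{8}
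$$

*Proof.* Drop the index $t$ and define the scalars

$$
a=\langle g,\mathbf Z\rangle,\qquad b=\langle\nabla\mathcal F(\mathbf W;\xi),\mathbf Z\rangle,\qquad\delta=\Phi-b,\qquad\lambda=L\eta\|\mathbf V\|^2.
$$

Since $\|\mathbf Z\|=\|\mathbf V\|$, applying (7) to the sample loss with $\mathbf D=\pm\mu\mathbf Z$ gives $|\delta|\le\frac{L\mu}2\|\mathbf V\|^2$. Therefore

$$
\begin{aligned}
\frac{\mathcal F(\mathbf W-\eta\Phi\mathbf Z)-\mathcal F(\mathbf W)}\eta
&\overset{(\mathrm i)}\le-a(b+\delta)+\frac\lambda2(b+\delta)^2\\
&\overset{(\mathrm{ii})}\le-ab+\frac{a^2}4+\lambda b^2+\frac{L^2\mu^2}4(1+\lambda)\|\mathbf V\|^4,
\end{aligned}\tag{9}
$$

where (i) is (7) for $\mathcal F$, and (ii) uses $-a\delta\le a^2/4+\delta^2$, $(b+\delta)^2\le2b^2+2\delta^2$, and the bound on $\delta$.

For fixed $\xi$, both $a$ and $b$ are linear forms in $\mathbf V^\top$, with coefficient matrices $\mathbf U^\top g$ and $\mathbf U^\top\nabla\mathcal F(\mathbf W;\xi)$. Assumption 2 thus gives

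$$
\mathbb E_t[ab]=\mathbb E_t[a^2]=\|\mathcal Pg\|^2,\qquad\mathbb E_t[b^2]\le\|\mathcal Pg\|^2+\sigma^2.
$$

Lemma 1, applied for fixed $\xi$, and the condition $L\eta(d+2)<\frac14$ give

$$
\mathbb E_t[\lambda b^2]=L\eta(d+2)\,\mathbb E_t[b^2]\le\tfrac14\mathbb E_t[b^2],
$$

$$
\mathbb E_t\big[(1+\lambda)\|\mathbf V\|^4\big]=\big(1+L\eta(d+4)\big)d(d+2)\le\tfrac32d(d+2).
$$

Taking $\mathbb E_t$ in (9) now yields (8). ∎

### A.3 Theorems

*Proof of Theorem 1.* Since $\mathcal F$ is bounded below, (8) shows inductively that each $\mathcal F(\mathbf W_t)$ is integrable. Take expectations in (8), sum over $t$, and use Assumption 3:

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathcal P_tg_t\|^2\le\frac{2H}{\eta T}+\frac{\sigma^2}2+\frac34L^2\mu^2d(d+2). \tag{10}
$$

The rest of the gradient satisfies

$$
\|(I-\mathcal P_t)g_t\|^2\overset{(\mathrm i)}\le\|(I-\mathcal Q_t)g_t\|^2\overset{(\mathrm{ii})}=\sum_is_{t,i}^2\big(1-\|\mathcal Q_t\mathbf A_{t,i}\|^2\big)\overset{(\mathrm{iii})}\le\sum_is_{t,i}^2-\varepsilon_t^2\sum_{i\le p}s_{t,i}^2, \tag{11}
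$$

where (i) holds because the range of $\mathcal P_t$ contains that of $\mathcal Q_t$, (ii) uses the SVD of $g_t$, and (iii) uses $\|\mathcal Q_t\mathbf A_{t,i}\|\ge\varepsilon_t$ for $i\le p$. Average (11) over $t$, take expectations, and add (10) to obtain (4). If (3) holds, use it in place of (i) to gain the factor $G_2$. ∎

*Proof of Corollary 1.* The first three terms of (4) are at most those of (5), and $G_1,G_2\ge0$. If $G_2\ge3/5$, then $1\le\frac53G_2$. If (3) holds, use $G_2\le\frac53G_2$. If $r=m$, then $\mathcal P_t=I$, and (10) suffices. ∎

## B Supplementary Results

### B.1 Proof of Proposition 1

Central differences are exact on quadratics, so the trajectory does not depend on $\mu$. It is therefore enough to violate each bound strictly with its $\mu$-term deleted, and then take $\mu$ small.

Write $x_t=(\mathbf W_t)_{11}$ and $y_t=(\mathbf W_t)_{mn}$, so that $\|g_t\|^2=x_t^2+y_t^2=2\mathcal F(\mathbf W_t)$. For $t<\nu$, the last row of $\mathbf Z_t$ vanishes. Hence

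$$
x_{t+1}=(1-\eta z_t^2)\,x_t,\qquad y_{t+1}=y_t,
$$

where the $z_t=(\mathbf Z_t)_{11}$ are i.i.d. $\mathcal N(0,1)$.

**(a)** Take $(x_0,y_0)=(0,1)$ and any $T\ge\nu$. The finite sum $S=\sum_{t<T}\mathbb E\|g_t\|^2$ satisfies $S\ge\nu$ and $T\,\mathbb E[G_1]\le S$. The proposed bound would give

$$
(1-c)\nu\le(1-c)S\le\frac4{3\eta},
$$

which is false for large $\nu$. The failure thus persists after any prescribed number of subspace updates.

**(b)** Take $(x_0,y_0)=(1,0)$ and $T=\nu$. Almost surely, each $g_t$ has column space $\operatorname{span}(e_1)$, so $\varepsilon_t=1$ and $G_1=0$. As $T\to\infty$,

$$
\sum_{t<T}\mathbb E\|g_t\|^2=\sum_{t<T}(1-2\eta+3\eta^2)^t\longrightarrow\frac1{2\eta-3\eta^2}>\frac1{2\eta}.
$$

The proposed bound on this sum is $4/(3r\eta)\le4/(9\eta)$, which is smaller.

**(c)** Use the instance in (b). For each $T$, with positive probability all the $z_t$ are so small that $x_t^2\ge\frac12$ for every $t<T$. The proposed bound on the average is $4/(3\eta T)$, which is below $\frac12$ for large $T$.

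**(d)** Take $(x_0,y_0)=(1,1)$ and $T=\nu$, noting that $n\ge p=2$. Almost surely, each $g_t$ has column space $\operatorname{span}(e_1,e_m)$. This space shares $e_1$ with the exploitation block, so the largest cosine is one and $G_1$ would vanish. The left side of (5) is at least $1$, while $8H/(3\eta T)\to0$. ∎

### B.2 Two Special Cases

**Fresh Exploration.** Suppose $q=p$ and the exploration block is drawn afresh at every step, including $t=0$. Given $\mathbf W_t$ and $\mathcal Q_t$, the matrix $\mathcal P_t-\mathcal Q_t$ projects onto a uniformly random $(r-p)$-dimensional subspace of the range of $I-\mathcal Q_t$. By rotation invariance and comparison of traces, its conditional mean is $\frac{r-p}{m-p}(I-\mathcal Q_t)$. This gives (3).

**Ranks One and Two.** For $r\le2$, Corollary 1 also holds with $\bar\eta=r\eta$ in place of $\eta$ in both the step-size condition and the bound. For $r=1$ nothing changes. For $r=2$, the condition gives $L\eta(d+2)<\frac18$. Using $-a\delta\le a^2/8+2\delta^2$ in (9) turns the right side of (8) into

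$$
-\tfrac34\|\mathcal P_tg_t\|^2+\tfrac18\sigma^2+\tfrac9{16}L^2\mu^2d(d+2).
$$

The right side of (10) becomes $\frac{8H}{3\bar\eta T}+\frac{\sigma^2}6+\frac34L^2\mu^2d(d+2)$, and the rest of the proof is unchanged.

## C Limitations

Like the original theorem, Theorem 1 is informative only when $G_1$ is small, and it does not show that AHZO achieves good alignment. The lower bound on alignment in [4, Corollary 1] is a separate claim, which we neither use nor prove.
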